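# Critical Bandwidth Growth in the Cascade Extended State Observer

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascade extended state observer (ESO) refines a disturbance estimate by passing it through several observers of increasing bandwidth. The bandwidths are usually increased geometrically, and the available error bounds depend on the number of levels $p$. In this work, we ask how slowly the bandwidths may grow if the error bound is to be independent of $p$. We answer the question for plants of order $n\ge2$, nondecreasing bandwidths, and any Hurwitz gain coefficients shared by all levels. The slowest admissible growth has exact order $p^{\beta_*}$, where $\beta_*$ is given by a frequency-domain integral. If the last bandwidth is at most $\Omega$ times the first, the best achievable error gain of the worst level is exponential in $p\,\Omega^{-1/\beta_*}$. If the growth exponent is below $\beta_*$, every nonzero constant input gain error destabilizes the linear active disturbance rejection control (ADRC) loop of an integrator chain at infinitely many depths. The exponent exceeds one for the standard tuning, and is about $1.16$ when $n=2$. For $n\ge5$, its infimum over all coefficients equals one and is not attained.

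## 1. Introduction

In ADRC, an ESO reconstructs the plant state and a total disturbance, which is then cancelled by the controller [1]. The observer is commonly tuned with a single bandwidth [2], whose value is limited by sensor noise. To relax this limit, Łakomy and Madonski [3] introduced the cascade ESO. Only its first, slowest level reads the sensor, and each further level estimates the residue left by its predecessors. The structure has been applied to power converters [4] and laser power stabilization [5], and its performance is studied further in [6]. It differs from nested observers [7], in which every level reads the sensor.

In [3–5], each bandwidth is $\alpha>1$ times the previous one, so the last bandwidth is exponential in the depth. Input-to-state stability is known at every fixed depth. However, the recursive bound of [3] acquires a factor of order $\alpha^n$ per level, and the bound of [4] involves a depth-dependent Lyapunov matrix. The choice of depth and bandwidths is left open in [3]. The condition on the uncertain input gain quoted there from [8] concerns a single ESO.

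Uniformity in the length of a chain is known in vehicle platooning as string stability [9]. Obstructions to it are obtained from Bode-type integrals [10, 11]. Remedies include gains that increase along the string [12] and misalignment of the frequency response peaks [13]. We use both the integral viewpoint and the misalignment idea. These works concern a different interconnection, and they do not determine the growth that a cascade ESO needs.

The contribution of this work is to determine that growth for $n\ge2$, common gain coefficients, and nondecreasing bandwidths. We identify a critical exponent (Theorem 1) and prove matching bounds relating depth, bandwidth spread, and error gain (Theorem 2). The geometric rule turns out to have depth-independent error bounds, but it uses an exponential spread where a polynomial one suffices. The same exponent governs closed-loop robustness (Theorem 3), and it is evaluated in Theorem 4. To our knowledge, this threshold has not been considered before.

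*Notation.* The imaginary unit is $\mathrm i$, and $a_+=\max\{a,0\}$. For a stable proper transfer function, $\|\cdot\|_1$ is the peak-to-peak gain, summed over the entries in the vector case. Positive constants $c,C$ depend only on the polynomial $P$ below. Constants $C'$ may also depend on the bandwidth ratios, the controller, and a chosen exponent, but never on the depth. Their values may change between lines.

## 2. Preliminaries: cascade ESO

Consider the plant
$$x_1^{(n)}=f(\boldsymbol x,t)+g(\boldsymbol x,t)u+d^*(t),\qquad y=x_1+w,$$
with state $\boldsymbol x=[x_1\ \dot x_1\ \dots\ x_1^{(n-1)}]^\top$ and measurement noise $w$. For a constant $\hat g\ne0$, the total disturbance is $d=f+d^*+(g-\hat g)u$. Put $m=n+1$. Let $\boldsymbol A$ be the $m\times m$ upper shift matrix and $\boldsymbol b$ the last unit vector. The extended state $\boldsymbol z=[\boldsymbol x^\top\ d]^\top$ obeys $\dot{\boldsymbol z}=\boldsymbol{Az}+\boldsymbol{Ab}\hat gu+\boldsymbol b\dot d$.

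The observer of [3] and its estimate at depth $p$ are
$$\dot{\boldsymbol\xi}_j=\boldsymbol{A\xi}_j+\boldsymbol{Ab}\Big(\hat gu+\boldsymbol b^\top\sum_{r<j}\boldsymbol\xi_r\Big)+\boldsymbol l_je_j,\qquad \hat{\boldsymbol z}_p=\boldsymbol\xi_p+\boldsymbol{bb}^\top\sum_{r<p}\boldsymbol\xi_r. \tag{1}$$
Here $e_1=y-\xi_{1,1}$, $e_j=\xi_{j-1,1}-\xi_{j,1}$ for $j\ge2$, and $\boldsymbol l_j=[\kappa_1\omega_j\ \dots\ \kappa_m\omega_j^m]^\top$. We call the sequence of bandwidths $(\omega_j)$ a *schedule*. The following assumptions hold throughout, unless stated otherwise.

**Assumption 1.** The order satisfies $n\ge2$, and $P(s)=s^m+\kappa_1s^{m-1}+\dots+\kappa_m$ is Hurwitz. After rescaling the bandwidths, $\kappa_m=1$.

**Assumption 2.** The schedule satisfies $0<\omega_1\le\omega_2\le\cdots$.

Let $\tilde{\boldsymbol z}_p=\boldsymbol z-\hat{\boldsymbol z}_p$ and $\boldsymbol\Lambda=\mathrm{diag}\{\omega_1^{-n},\dots,\omega_1^{-1},1\}$. Define $\gamma_p$ as the smallest constant such that
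$$\limsup_{t\to\infty}\|\boldsymbol\Lambda^{-1}\tilde{\boldsymbol z}_p(t)\|\le\gamma_p\big(\omega_1^{-1}\sup|\dot d|+\omega_1^n\sup|w|\big)$$
for all bounded $\dot d$ and $w$. The gain of the worst level is $\Gamma_p=\max_{j\le p}\gamma_j$. A schedule is *depth-uniform* if $\sup_p\gamma_p<\infty$. By time scaling, these gains depend only on the ratios $\omega_j/\omega_1$, so we set $\omega_1=1$.

Now, let us compute the contribution of one level. By (1), the increment $\boldsymbol\Delta_j=\hat{\boldsymbol z}_j-\hat{\boldsymbol z}_{j-1}$ satisfies
$$\dot{\boldsymbol\Delta}_j=\boldsymbol{A\Delta}_j+\boldsymbol l_je_j-(\boldsymbol l_{j-1}-\omega_{j-1}^m\boldsymbol b)e_{j-1},\qquad \Delta_{j,1}=-e_j .$$
In the Laplace domain, the first $k$ rows give, for $0\le k\le n$,
$$\Delta_{j,k+1}=-\Big(s^k+\sum_{h=1}^kl_{j,h}s^{k-h}\Big)e_j+\sum_{h=1}^kl_{j-1,h}s^{k-h}e_{j-1}. \tag{2}$$
Introduce
$$R(s)=1-\frac{1+s^m}{P(s)},\quad S(s)=\frac{s^m}{P(s)},\quad U_k(s)=\frac{\sum_{h=1}^k\kappa_hs^{m-h}}{P(s)},\quad \Pi_j(s)=\prod_{r\le j}R(s/\omega_r),$$
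and $P_j(s)=\omega_j^mP(s/\omega_j)$. The last row is $s\Delta_{j,m}=\omega_j^me_j$. Together with (2) for $k=n$, it yields $P_je_j=R(s/\omega_{j-1})P_{j-1}e_{j-1}$. The first level gives $P_1e_1=s(d+s^nw)$. Substitution into (2) results in
$$\Delta_{j,k+1}=s^{k-n}D_k(s;\omega_{j-1},\omega_j)\,\Pi_{j-2}(s)\,(d+s^nw), \tag{3}$$
where
$$D_k(s;\omega,\omega')=U_k(s/\omega)-R(s/\omega)\,(S+U_k)(s/\omega').$$

Since $U_n=R$, we have $D_n=R(s/\omega)/P(s/\omega')$. Taking $d=0$ and $w=\cos\nu t$ in the last component of (3) therefore gives
$$\gamma_j+\gamma_{j+1}\ge\frac{\nu^n|\Pi_j(\mathrm i\nu)|}{|P(\mathrm i\nu/\omega_{j+1})|}\qquad(\nu>0). \tag{4}$$

For upper bounds, write $\tilde{\boldsymbol z}_p=\boldsymbol E_p(s)\dot d+\boldsymbol N_p(s)w$ and put
$$M_p=\|\boldsymbol E_p\|_1+\|s\boldsymbol E_p\|_1+\|\boldsymbol N_p\|_1\ge\gamma_p,\qquad \rho_j=\sup_{\nu>0}\max\{1,\nu\}^n|\Pi_j(\mathrm i\nu)|.$$
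For $\omega,\omega'\ge1$ and $\operatorname{Re}s\ge0$, we have $|D_k|\le C\min\{1,|s|^{m-k}\}$. By (3), the entries of the increments of $\boldsymbol E_j$, $s\boldsymbol E_j$, and $\boldsymbol N_j$ have degree at most $mj$ and modulus at most $C\rho_{j-2}$ on the imaginary axis. Fact (A1) from Appendix A implies
$$M_j\le M_{j-1}+Cj\rho_{j-2}. \tag{5}$$

**Remark 1.** If $\omega_1=\dots=\omega_q$, the increments up to level $q$ are fixed stable proper functions multiplied by $R^{j-2}$. Hence $M_j\le C^q$ for $j\le q$.

## 3. Main result: critical bandwidth growth

### 3.1. Concept

By (3), each level multiplies the signal travelling along the cascade by a scaled copy of $R$. This filter attenuates very low and very high frequencies. However, $R(e^{\mathrm i\pi/m})=1$ for every $P$, and this point lies in the open right half-plane because $m\ge3$. By the maximum principle, $R$ must amplify some frequency. The amplification by levels of similar bandwidth has to be offset by attenuation in earlier, slower levels. We now quantify this balance.

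Let $\ell(v)=\ln|R(\mathrm ie^v)|$. The function $R$ has simple zeros at $0$ and $\infty$, and all its zeros have multiplicity less than $m$. Thus $\ell(v)+|v|$ is bounded apart from finitely many logarithmic singularities. For some $K\ge1$,
$$\ell(v)\le K-|v|,\qquad \int_{-V}^Ve^{-\ell(v)/m}dv\le Ce^{V/m}. \tag{6}$$
Since $|R(\mathrm i\nu)|^2$ is rational, $\ell$ has finitely many intervals of monotonicity. For $B\ge0$, the truncation $\ell_B=\max\{\ell,-B\}$ therefore has total variation at most $C(1+B)$.

For $\beta>0$, define
$$J_\beta(v)=\int_0^1\ell(v-\beta\ln t)\,dt=\frac1\beta\int_0^\infty\ell(v+\tau)e^{-\tau/\beta}d\tau,\qquad \mu(\beta)=\max_vJ_\beta(v). \tag{7}$$
This is the continuous counterpart of $p^{-1}\ln|\Pi_p|$ for the schedule $\omega_j=j^\beta$. A change of variable gives
$$\int_0^T\ell(v-\beta\ln t)\,dt=TJ_\beta(v-\beta\ln T)\le T\mu(\beta). \tag{8}$$
The function $J_\beta(v)$ is jointly continuous, and
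$$-|v|-C'\le J_\beta(v)\le K-\int_0^\infty|v+\beta\tau|e^{-\tau}d\tau\le K-\max\{|v|-\beta,\ \beta\ln2\}. \tag{9}$$
So the maximum in (7) exists, $\mu$ is continuous, and $\mu(\beta)\to-\infty$ as $\beta\to\infty$.

Differentiation gives $\ell=J_\beta-\beta J_\beta'$ almost everywhere. Inserting this into $J_{\beta'}$ for $\beta'>\beta$ and integrating by parts, we obtain
$$J_{\beta'}(v)=\frac\beta{\beta'}J_\beta(v)+\Big(1-\frac\beta{\beta'}\Big)\int_0^\infty J_\beta(v+\beta'\tau)e^{-\tau}d\tau<\mu(\beta).$$
Hence $\mu$ is strictly decreasing.

It remains to find where $\mu$ is positive. Put $\theta=\pi/m$ and
$$\varpi(v)=\frac{\cos\theta}{2\pi}\Big(\frac1{\cosh v-\sin\theta}+\frac1{\cosh v+\sin\theta}\Big).$$
The Poisson inequality (A2) at $e^{\mathrm i\theta}$, followed by integration by parts, gives
$$0\le\int_{\mathbb R}\ell\varpi\,dv=\int_{\mathbb R}J_\beta\,(\varpi+\beta\varpi')\,dv .$$
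The weight $\varpi+\beta\varpi'$ is positive for $v<0$, and $J_\beta(v)\to-\infty$ as $v\to-\infty$. If the weight is nonnegative everywhere, it follows that $\mu(\beta)>0$.

The inequality $\cos\theta\sinh v\le\cosh v\mp\sin\theta$ shows that $-\varpi'/\varpi\le1/\cos\theta$, so $\beta=\cos\theta$ qualifies. Moreover,
$$-\frac{\varpi'}{\varpi}=\tanh v\,\frac{\cosh^2v+\sin^2\theta}{\cosh^2v-\sin^2\theta}\le1\iff(1+\tanh v)^2\sin^2\theta\le1 .$$
Thus $\beta=1$ qualifies when $m\ge6$. We have proved the following.

**Theorem 1.** *Under Assumption 1, the function*
$$\mu(\beta)=\max_{\nu>0}\int_0^1\ln|R(\mathrm i\nu t^{-\beta})|\,dt$$
*is continuous and strictly decreasing on $(0,\infty)$, and has a unique zero $\beta_*$. It satisfies $\beta_*>\cos\frac{\pi}{n+1}$, and $\beta_*>1$ if $n\ge5$.*

### 3.2. Lower bound for arbitrary schedules

Although $\beta_*$ was defined through power laws, it restricts every nondecreasing schedule. To show this, we average over the depth and the frequency at the same time.

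Fix $\beta\in(0,\beta_*]$. Put $\varepsilon=\mu(\beta)\ge0$ and let $v_0$ maximize $J_\beta$. Choose $Y>0$ such that $\ell(v_0+\tau)\le-1$ for $\tau\ge Y$. Since $J_\beta(v_0)=\varepsilon$, every $X\ge Y$ satisfies
$$\frac1\beta\int_0^X[\ell(v_0+\tau)-\varepsilon]e^{-\tau/\beta}d\tau=\frac1\beta\int_X^\infty[\varepsilon-\ell(v_0+\tau)]e^{-\tau/\beta}d\tau\ge e^{-X/\beta}.$$

Given $r\ge1$, let $T=\ln\omega_r+Y$. For $\tau\in[0,T]$, let $j(\tau)$ be the number of indices $h\le r$ with $\ln\omega_h\le\tau$. By Assumption 2, these indices are $1,\dots,j(\tau)$. Apply the last inequality with $X=T-\ln\omega_h$, multiply by $\omega_h^{-1/\beta}$, and sum over $h\le r$. This gives
$$\frac1\beta\int_0^T\Big[\ln|\Pi_{j(\tau)}(\mathrm ie^{v_0+\tau})|-\varepsilon j(\tau)\Big]e^{-\tau/\beta}d\tau\ge re^{-T/\beta}.$$
The weight has total mass below one, so the bracket is at least $re^{-T/\beta}$ for some $\tau$. In other words, there are $j\in\{1,\dots,r\}$ and $\nu\in[e^{v_0},e^{v_0+Y}\omega_{j+1}]$ such that
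$$\ln|\Pi_j(\mathrm i\nu)|\ge\varepsilon j+r\,(e^Y\omega_r)^{-1/\beta}. \tag{10}$$
On this frequency range, the factor $\nu^n/|P(\mathrm i\nu/\omega_{j+1})|$ in (4) has a positive lower bound depending only on $P$ and $\beta$. Taking $\beta=\beta_*$ and $r=p-1$, we obtain
$$\Gamma_p\ge c\exp\big(c\,p\,\omega_p^{-1/\beta_*}\big). \tag{11}$$
The case $p=1$ is covered by decreasing $c$.

Call a schedule *subcritical* if $\liminf_{p\to\infty}\ln\omega_p/\ln p<\beta_*$. For such a schedule, choose $\beta$ strictly between these two numbers. Then $\varepsilon>0$, and the last term of (10) is unbounded in $r$. Since $\ln|\Pi_j|\le Kj$, there is a sequence of pairs $(j,\nu)$ with
$$j\to\infty,\qquad|\Pi_j(\mathrm i\nu)|\ge e^{\varepsilon j}. \tag{12}$$
By (4), $\gamma_p$ grows exponentially along a subsequence.

### 3.3. General design

*Critical schedule.* We now construct a schedule that matches (11). Let $\beta=\beta_*$. For integers $q\ge N\ge1$, put
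$$\omega_j=\Big(1+\frac{(j-q-1)_+}{N}\Big)^{\beta_*}. \tag{13}$$
The repeated initial levels will absorb the error made by replacing a sum with the integral (8).

Fix $\nu=e^v$ and set $t_h=1+h/N$. For $l\ge0$,
$$\ln|\Pi_{q+l}(\mathrm i\nu)|=q\,\ell(v)+\sum_{h=0}^{l-1}\ell(v-\beta\ln t_h). \tag{14}$$
Let $l_0$ be the least index with $\beta\ln t_{l_0}\ge|v|+K+1$. By (6), all terms with $h\ge l_0$ are at most $-1$. Since $t_{l_0}\le2t_{l_0-1}$, we have
$$|v-\beta\ln t|\le V:=2|v|+K+1+\beta\ln2\qquad(1\le t\le t_{l_0}).$$
Choose $B=V+m\ln(Nt_{l_0})$, so that $B\le CN(1+|v|)$. The inequality $\ell_B-\ell\le me^{-(B+\ell)/m}$ and (6) give
$$N\int_1^{t_{l_0}}(\ell_B-\ell)(v-\beta\ln t)\,dt\le CNt_{l_0}e^{(V-B)/m}=C.$$
A sum of samples spaced by $1/N$ differs from $N$ times the integral by at most the total variation. Apply this to $\ell_B\ge\ell$. For $l\le l_0$, using (8) with $\mu(\beta_*)=0$ and then (9), we get
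$$\begin{aligned}\sum_{h=0}^{l-1}\ell(v-\beta\ln t_h)&\le N\int_1^{t_l}\ell(v-\beta\ln t)\,dt+C(1+B)\\&\le-NJ_\beta(v)+C(1+B)\le CN(1+|v|).\end{aligned}$$
For every $l\ge0$, expression (14) is therefore at most
$$q(K-|v|)+CN(1+|v|)-(l-l_0)_+ .$$
Also, $q+l\le q\,Nt_{l_0}(1+(l-l_0)_+)$. Consequently,
$$\ln\big[(q+l)^3\max\{1,\nu\}^n|\Pi_{q+l}(\mathrm i\nu)|\big]\le q(K+3-|v|)+C_1N(1+|v|),$$
where $C_1\ge1$ depends only on $P$.

From now on, take $q=\lceil C_1\rceil N$ in (13). Then $\rho_j\le e^{(K+4)q}j^{-3}$ for $j\ge q$. Remark 1 covers the first $q+1$ levels, and summing (5) over the others gives
$$\sup_pM_p\le e^{CN}. \tag{15}$$
Given $p$ and $\Omega\ge1$, the choice $N=\lceil p\,\Omega^{-1/\beta_*}\rceil$ ensures $\omega_p\le\max\{1,p/N\}^{\beta_*}\le\Omega$. The choice $N=1$ gives $\omega_p\le p^{\beta_*}$ for all $p$.

*Supercritical schedules.* Call a schedule *convex supercritical* if, for some $\beta>\beta_*$, the sequence $t_j=\omega_j^{1/\beta}$ is convex and $t_2>t_1$. This class contains all geometric schedules with ratio $\alpha>1$ and all power laws with exponent above $\beta_*$.

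Let $J^B_\beta$ denote (7) with $\ell_B$ in place of $\ell$. For $B\ge1$, we have $J^B_\beta\le J^1_\beta$, and $J^1_\beta(v)\to-1$ as $|v|\to\infty$. On compact sets, $J_\beta^B$ decreases uniformly to $J_\beta\le\mu(\beta)<0$ by Dini's theorem. Hence there are $B$ and $\varepsilon>0$ such that
$$\int_0^T[\ell_B(v-\beta\ln t)+\varepsilon]\,dt\le0\qquad\text{for all } v \text{ and } T>0.$$
This remains true when a bounded, nonnegative, nonincreasing weight is inserted, because such a weight is a superposition of indicators of initial intervals.

Let $t(a)$ interpolate the values $t_j$ linearly. As the weight, use the derivative of its inverse, extended to $(0,1)$ by the constant $1/(t_2-1)$. We obtain
$$\sum_{j=1}^p\ell_B(v-\ln\omega_j)\le\int_1^{p+1}\ell_B(v-\beta\ln t(a))\,da+C(1+B)\le C'-\varepsilon p .$$
Removing the first $n$ terms changes this bound by at most $nB$, and the corresponding $n$ factors of $\Pi_p$ absorb $\max\{1,\nu\}^n$. Thus $\rho_p\le C'e^{-\varepsilon p}$ for $p\ge n$, and (5) gives $\sup_pM_p<\infty$.

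Together with Sect. 3.2, this proves the main statement.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $P$, such that for all $p\ge1$ and $\Omega\ge1$,*
$$c\exp\big(c\,p\,\Omega^{-1/\beta_*}\big)\ \le\ \inf_{\omega_1\le\dots\le\omega_p\le\Omega\omega_1}\Gamma_p\ \le\ C\exp\big(C\,p\,\Omega^{-1/\beta_*}\big).$$
*Moreover:*

1. *Every depth-uniform schedule satisfies $\inf_p\omega_p/p^{\beta_*}>0$, and there is one with $\omega_p\le\omega_1p^{\beta_*}$ for all $p$.*
2. *Every convex supercritical schedule is depth-uniform.*
3. *Every subcritical schedule satisfies $\limsup_{p\to\infty}p^{-1}\ln\gamma_p>0$.*

**Remark 2.** The geometric rule cannot approach this optimum by letting $\alpha\to1$. Fix a budget $\Gamma$ and an integer $r$ with $c\exp(cre^{-1/\beta_*})>\Gamma$. If $p\ge r$ and $\Gamma_p\le\Gamma$, then (11) forces $\alpha^{r-1}>e$. The spread is then at least $e^{(p-1)/r}$.

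### 3.4. Closed loop

Every finite cascade is a stable observer. In a feedback loop, however, its gain also affects stability. Let $\chi(s)=\sum_{k=0}^n\chi_ks^k$ be Hurwitz with $\chi_n=1$, and consider the linear ADRC law
$$\hat gu=-\boldsymbol\chi^\top\hat{\boldsymbol z}_p,\qquad\boldsymbol\chi=[\chi_0\ \dots\ \chi_n]^\top. \tag{16}$$
It results in
$$\chi(s)x_1=\boldsymbol\chi^\top\tilde{\boldsymbol z}_p,\qquad\hat gu=s^nx_1-d. \tag{17}$$
With $d$ and $w$ regarded as inputs, the plant and observer form a linear system with the Hurwitz characteristic polynomial $\chi\prod_{j\le p}P_j$. The actual loop is closed by $d=f+d^*+\delta\hat gu$, where $\delta=g/\hat g-1$.

*Robustness.* Fix bandwidth ratios for which $\sup_pM_p<\infty$, and restore a general $\omega_1\ge1$. By (17), the transfer function from $d$ to $x_k$ is $(s^k/\chi)\boldsymbol\chi^\top\boldsymbol E_p$, where $s^k/\chi$ is stable and proper. Time scaling then bounds the peak-to-peak gains from $d$ to $\boldsymbol x$ and to $\hat gu$ by $C'/\omega_1$ and $C'$, respectively. Both gains from $w$ are at most $C'\omega_1^n$.

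Suppose that $|f|\le L(1+\|\boldsymbol x\|)$ and $|\delta|\le\delta_0$. Solutions exist for all times by linear growth, and
$$|d|\le L+|d^*|+L\|\boldsymbol x\|+\delta_0|\hat gu|.$$
If $C'L/\omega_1+C'\delta_0\le1/2$, taking suprema over finite intervals shows that $d$ is bounded. Hence all states are bounded. Taking upper limits in the same inequalities yields
$$\limsup_{t\to\infty}\|\boldsymbol x(t)\|\le C'\Big(\frac{L+\sup|d^*|}{\omega_1}+\omega_1^n\sup|w|\Big). \tag{18}$$

*Instability.* Now let the schedule be subcritical, let $f=d^*=w=0$, and let $\delta\ne0$ be constant. We again scale time so that $\omega_1=1$, which keeps $\chi$ Hurwitz. Write $\hat gu=-W_p(s)d$. Every zero of $1+\delta W_p$ in the open right half-plane is a closed-loop eigenvalue. By (3) and (17),
$$W_j-W_{j-1}=\Phi(s;\omega_{j-1},\omega_j)\,\Pi_{j-2}(s),\qquad\Phi=\sum_{k=0}^n\frac{\chi_ks^k}{\chi(s)}D_k. \tag{19}$$

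We first record three upper bounds.

* The function $\Phi$ is uniformly bounded and $|R|\le e^K$ in the right half-plane. Hence $|W_p|\le C'e^{Kp}$ there.
* For real $s>0$, we have $0<R(s)\le\bar R<1$ for some $\bar R$. Since $R$ vanishes at $0$ and $\infty$, it satisfies $|R|\le1$ in an open sector $\Sigma$ around the positive real axis. Hence $|W_p|\le C'p$ in $\Sigma$.
* For real $s>0$, both terms defining $D_k$ lie in $[0,R(s/\omega)]$, and $\Phi$ is a convex combination of the $D_k$. Hence $|W_p(s)|\le|W_1(s)|+R(s)/(1-\bar R)$. This tends to zero as $s\to+\infty$, uniformly in $p$.

Next, we find interior points where $W_p$ is exponentially large. In each pair from (12), replace $j$ with an index that maximizes $|\Pi_h(\mathrm i\nu)|$ over $h\le j$. Relation (12) persists. Maximality gives $\ell(\ln(\nu/\omega_j))\ge0$ and $\ell(\ln(\nu/\omega_{j-1}))\ge-K$. By (6), both ratios lie in $[e^{-2K},e^{2K}]$. Pass to a subsequence on which $\nu/\omega_{j-1}\to a$, $\nu/\omega_j\to a'$, and $\nu\to\nu_\infty\in(0,\infty]$.

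For $\operatorname{Re}\zeta>0$, the values $\Phi(\nu\zeta;\omega_{j-1},\omega_j)$ converge to a rational function $\Phi_\infty(\zeta)$ that is not identically zero. Indeed, if $\nu_\infty=\infty$, the limit is $R(a\zeta)/P(a'\zeta)$. Otherwise, it is $\Phi(\nu_\infty\zeta;\omega,\omega')$ for some finite positive $\omega,\omega'$, and expansion at infinity gives
$$\lim_{s\to\infty}s\chi(s)\Phi(s;\omega,\omega')=-\sum_{k<n}\chi_k\kappa_{k+1}\omega^{k+1}<0 .$$

For all $\vartheta<\pi/2$ close enough to $\pi/2$,
$$|R(\sigma e^{\mathrm i\vartheta})|\ge e^{-\varepsilon/2}|R(\mathrm i\sigma)|\qquad\text{for every }\sigma>0 .$$
To see this, factor $R$. The rotation cannot decrease the distance to a zero on the nonnegative imaginary half-axis. It changes the modulus of each other factor by a ratio that tends to one uniformly in $\sigma$.

Choose such a point $\zeta_0=e^{\mathrm i\vartheta}$ with $\Phi_\infty(\zeta_0)\ne0$. By (12) and (19), for each large $j$ of the sequence, one of $p\in\{j-1,j\}$ satisfies $|1+\delta W_p(\nu\zeta_0)|\ge e^{\varepsilon p/3}$.

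Finally, suppose that $1+\delta W_p$ has no zero in the open right half-plane for all large $p$. Along our sequence, the functions
$$h_p(\zeta)=p^{-1}\ln|1+\delta W_p(\nu\zeta)|$$
are then harmonic, uniformly bounded above, and at least $\varepsilon/3$ at $\zeta_0$. By (A3), a subsequence converges to a harmonic function $h$ with $h(\zeta_0)>0$.

The second upper bound gives $h\le0$ in $\Sigma$. The third, together with $\nu\ge e^{-2K}$, gives $h(\zeta)=0$ for large real $\zeta$. So $h$ has a local maximum and vanishes identically, which is a contradiction. We summarize both cases.

**Theorem 3.** *Under Assumptions 1 and 2, fix a controller (16).*

1. *Fix the bandwidth ratios of schedule (13), with $q=\lceil C_1\rceil N$, or of a convex supercritical schedule. There are $\delta_0,C'>0$, independent of $p$, with the following property. If $f,g$ are continuous, $|f|\le L(1+\|\boldsymbol x\|)$, $|g/\hat g-1|\le\delta_0$, the signals $d^*,w$ are bounded, and $\omega_1\ge C'(1+L)$, then at every depth all solutions are bounded and satisfy (18).*
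2. *Let the schedule be subcritical, $f=0$, and $g\ne\hat g$ constant. Then the closed loop has an eigenvalue with positive real part for infinitely many $p$.*

## 4. Analytical examples

We now evaluate the exponent. With $\lambda=1/\beta$, definition (7) becomes
$$J_\beta(-\ln X)=\lambda X^{-\lambda}I_\lambda(X),\qquad I_\lambda(X)=\int_0^X\ln|R(\mathrm i/\nu)|\,\nu^{\lambda-1}d\nu .$$
Thus $\beta<\beta_*$ exactly when $I_\lambda(X)>0$ for some $X$.

### 4.1. Standard tuning example

Let $P=(s+1)^m$, as in [2, 3]. Then $R(1/s)=R(s)$. Theorem 1 gives $\beta_*>1$ for $m\ge6$. For $m=3,4,5$,
$$R(s)=\frac{ms\,\big(s^2+\frac{7-m}2s+1\big)}{(s+1)^4}.$$
By (A4), the function $\psi(\nu)=\ln(\nu|R(\mathrm i\nu)|/m)$ has integral $-\pi(m+1)/4$ over $(0,\infty)$. Also, $|R(\mathrm i\nu)|\le m\nu/(1+\nu^2)$, so $\psi(\nu)\le-1/(1+\nu^2)$. Therefore
$$I_1(m)=m+\int_0^m\psi\,d\nu\ge m-\frac{\pi(m+1)}4+\arctan\frac1m>0$$
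in all three cases. Hence $\beta_*>1$ for these orders as well.

For $n=2$, the modulus $|R(\mathrm i\nu)|=3\nu/(1+\nu^2)$ exceeds one exactly on $(1/X_0,X_0)$, where $X_0=(3+\sqrt5)/2$. So $\mu(\beta)=0$ exactly when $I_\lambda(X_0)=0$. Integration by parts turns this condition into
$$\int_0^{X_0}\frac{1-\nu^2}{1+\nu^2}\,\nu^{1/\beta_*-1}d\nu=0. \tag{20}$$
Numerical quadrature gives $\beta_*\approx1.16$.

**Remark 3.** Assumption 2 is essential. In the spirit of [13], one may alternate the bandwidths $1,\Omega,1,\Omega,\dots$. By (6), each pair of factors in $\Pi_j$ has modulus at most $e^{2K}/\Omega$. Estimate (5) only needs $\omega_j\ge1$, so this schedule is depth-uniform for large $\Omega$.

For $P=(s+1)^3$, the peak of a pair is $9/(\Omega^{1/2}+\Omega^{-1/2})^2$. Every $\Omega>X_0^2\approx6.85$ thus suffices. If all bandwidths lie in an interval of ratio below $X_0^2$, then all factors are uniformly larger than one at its geometric midpoint. By (4), no ordering of such bandwidths is depth-uniform.

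### 4.2. Separated poles example

To see how far the exponent can be reduced, take $P=(s+1)(s+\eta)^{n-1}(s+\sigma)$ with small $\eta,\sigma>0$, and $R=1-(s^m+P(0))/P$. Normalizing $P(0)$ to one only translates $\ell$, so it does not change $\beta_*$. With $G(s)=(1+s)(1+\eta s)^{n-1}$,
$$R(1/s)=\frac1{1+\sigma s}\Big[\frac{s+1-(1+\eta s)^{1-n}}{1+s}+\sigma s\,\frac{G(s)-\eta^{n-1}s^n}{G(s)}\Big].$$
At $s=\mathrm i\nu$, we have $|1-(1+\eta s)^{1-n}|\le\min\{2,n\eta\nu\}$. The last fraction has modulus at most $C_\eta/\sqrt{1+\nu^2}$, with $C_\eta$ independent of $\sigma$. Hence
$$\ln|R(\mathrm i/\nu)|\le-\tfrac12\ln(1+\nu^{-2})+\phi(\nu),$$
where
$$\phi(\nu)=\min\{2/\nu,n\eta\}+\big(C_\eta\sigma-\tfrac12\ln(1+\sigma^2\nu^2)\big)_+ .$$

Fix $\lambda\in(0,1)$. The second term of $\phi$ is supported on $\nu=O_\eta(\sigma^{-1/2})$, so
$$\sup\phi\le n\eta+C_\eta\sigma,\qquad\int_0^\infty\phi\,\nu^{\lambda-1}d\nu=O(\eta^{1-\lambda})+O_\eta(\sigma^{1-\lambda/2}).$$
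Choose $\eta$ and then $\sigma$ to make both quantities smaller than $\frac12\ln2$. For $X\le1$, the integrand of $I_\lambda(X)$ is negative. For $X>1$, we have $I_\lambda(X)<-\frac{\ln2}{2\lambda}+\frac{\ln2}2<0$. Thus $\beta_*\le1/\lambda$. Letting $\lambda\to1$ and recalling Theorem 1, we obtain the last statement.

**Theorem 4.** *For the standard tuning, $\beta_*>1$ for every $n\ge2$, and $\beta_*$ is determined by (20) when $n=2$. For $n\ge2$, the infimum of $\beta_*$ over all Hurwitz polynomials is at most one. For $n\ge5$, it equals one and is not attained.*

In particular, bandwidths in arithmetic progression are subcritical for the standard tuning whenever $n\ge2$, and for every tuning whenever $n\ge5$.

## 5. Conclusions

For $n\ge2$, common gain coefficients, and nondecreasing bandwidths, a cascade ESO can be made arbitrarily deep with a fixed error bound. The least bandwidth spread that allows this has order $p^{\beta_*}$. A smaller growth exponent causes exponential noise amplification along a subsequence of depths and leaves no input gain margin valid at all depths.

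The finite-depth lower bound concerns the worst level, so it does not exclude cancellations in the last estimate at a particular depth. Level-dependent coefficients and the exact infimum of $\beta_*$ for $n=2,3,4$ remain to be investigated.

## Appendix A. Standard facts

**(A1)** A stable proper scalar rational function $H$ of degree $r$ satisfies $\|H\|_1\le(2r+1)\sup_\nu|H(\mathrm i\nu)|$. This follows from bounding the $L^1$ norm of the impulse response of its strictly proper part by twice the sum of the Hankel singular values [14, Ch. 4].

**(A2)** If $H\not\equiv0$ is stable, proper, and rational, and $a>0$, then [15]
$$\ln|H(a+\mathrm ib)|\le\frac1\pi\int_{\mathbb R}\frac{a\ln|H(\mathrm i\nu)|}{a^2+(\nu-b)^2}\,d\nu .$$

**(A3)** A sequence of harmonic functions on a connected open set that is uniformly bounded above, and bounded below at one point, has a subsequence converging locally uniformly to a harmonic function. A harmonic function on such a set with a local maximum is constant [16, Ch. 1].

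**(A4)** A real Hurwitz polynomial $Q=s^r+q_1s^{r-1}+\cdots$ satisfies $\int_0^\infty\ln(|Q(\mathrm i\nu)|/\nu^r)\,d\nu=\pi q_1/2$. To see this, sum $\int_0^\infty\ln|1+a^2/\nu^2|\,d\nu=\pi\operatorname{Re}a$ over its roots $-a$ and divide by two.

## References

[1] J. Han, From PID to active disturbance rejection control, IEEE Trans. Ind. Electron. 56 (2009) 900–906.

[2] Z. Gao, Scaling and bandwidth-parameterization based controller tuning, Proc. American Control Conf., 2003, 4989–4996.

[3] K. Łakomy, R. Madonski, Cascade extended state observer for active disturbance rejection control applications under measurement noise, ISA Trans. 109 (2021) 1–10.

[4] K. Łakomy et al., Active disturbance rejection control design with suppression of sensor noise effects in application to DC–DC buck power converter, IEEE Trans. Ind. Electron. 69 (2022) 816–824.

[5] Compact amplified laser power stabilization using robust active disturbance rejection control with sensor noise decoupling, arXiv:2506.08404.

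[6] A. Benyahia, M. Stanković, R. Madonski, O. Babayomi, S. Manojlović, Improving control performance by cascading observers: case of ADRC with cascade ESO, IEEE/CAA J. Autom. Sinica 12 (2025) 1702–1712.

[7] W. R. Abdul-Adheem, I. K. Ibraheem, Novel active disturbance rejection control based on nested linear extended state observers, arXiv:1805.00505.

[8] S. Chen et al., The necessary and sufficient condition for the uncertain control gain in active disturbance rejection control, arXiv:2006.11731.

[9] D. Swaroop, J. K. Hedrick, String stability of interconnected systems, IEEE Trans. Autom. Control 41 (1996) 349–357.

[10] P. Seiler, A. Pant, K. Hedrick, Disturbance propagation in vehicle strings, IEEE Trans. Autom. Control 49 (2004) 1835–1842.

[11] R. H. Middleton, J. H. Braslavsky, String instability in classes of linear time invariant formation control with limited communication range, IEEE Trans. Autom. Control 55 (2010) 1519–1530.

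[12] M. E. Khatir, E. J. Davison, Decentralized control of a large platoon of vehicles using non-identical controllers, Proc. American Control Conf., 2004.

[13] R. Pates, Exploiting heterogeneity in the decentralised control of platoons, arXiv:2406.07271.

[14] K. Zhou, J. C. Doyle, K. Glover, Robust and Optimal Control, Prentice Hall, 1996.

[15] S. Boyd, C. A. Desoer, Subharmonic functions and performance bounds on linear time-invariant feedback systems, IMA J. Math. Control Inf. 2 (1985) 153–170.

[16] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
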